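# PARSIMONY AS EXPERIMENTATION: MODEL VALIDATION IN LINEAR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a penalty on complexity can replace experimentation in linear control problems. An agent selects state variables by an information criterion, keeps his instruments in every model, and follows a bounded linear rule that reacts only to the selected variables. Suppose shocks are Gaussian, and the state has bounded second moments and variation of its own. If the cost per variable grows faster than $\log n$ and more slowly than $n$, the true model is used almost always. A certainty equivalent policy then either abandons an instrument or converges, outside a vanishing fraction of periods, to the full-information rule, provided that rule has full rank. For almost every economy, any divergent sublinear cost suffices, and BIC succeeds in an example where AIC almost surely fails. With a floor on the size of the rule, the result extends to constant gain learning and to misspecified effects of the state. Using a graded cost, we also solve the scalar regulator problem with unknown lag orders, without probing noise and with regret $\sqrt n$ up to logarithms. This requires bounds on the lags, a known stabilizing rule, and nondegenerate feedback rules.

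JEL Classification Numbers: C120, C610, D830, E590

## 1. Introduction

A policy maker who acts on an estimated model produces the data from which he must learn. If he follows a fixed rule, his instrument is collinear with the variables he reacts to, and their separate effects cannot be estimated. Even a correctly specified model then has a continuum of self-confirming equilibria. Lai and Robbins (1982) showed that least squares control can converge to the wrong policy. Kaji, Kandori, and Yamamoto (2026a, 2026b) show that in a scalar regression, under regularity conditions, learning almost surely fails, even for a discounting Bayesian who experiments optimally.

These results hold the specification fixed. Cho and Kasa (2006) instead let the agent test his model and replace it with one that better balances fit against complexity. In their Section 4.2 they ask whether a control policy can both attain its objective and discover the true model. The answers they review, due to Hemerly and Davis (1989) and Chen and Zhang (1990), add probing noise to the instrument. Cho and Kasa point out that these answers also leave out discounting, constant gain learning, and misspecified model classes.

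We show that the probing noise can be dropped, because the complexity penalty does the same work. The validation process is as follows:

1. The agent fits a menu of linear models, which differ in the state variables they include.
2. He scores each by its sum of squared residuals plus a cost $c_n$ per variable.
3. He retains his model unless another beats it by more than a threshold.
4. He sets policy by a rule that reacts only to the variables in his model.

Two forces drive the result. First, *a model cannot conceal a variable it omits*. Policy does not react to that variable, so its effect remains in the residuals and the model is refuted. Second, *a model cannot keep a variable whose effect is unidentified*. If the rule stays fixed, the instrument can stand in for one of the state variables, and the penalty removes that variable. The agent then acts briefly on a false model, and this mistake supplies the variation he was missing.

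The cost $c_n$ therefore controls how much the agent experiments. The table summarizes the case of one outcome, one instrument and $N$ candidate variables, with decreasing gain, $c_n=o(n)$, and Assumptions 2.1 and 2.2. A policy is *active* if its rule is bounded away from zero under the true model.

| Complexity cost | Outcome |
|---|---|
| Bounded (AIC) | In a scalar example, policy almost surely converges to a wrong rule. |
| $c_n\to\infty$ (Hannan–Quinn, BIC) | An active policy learns the coefficients in almost every economy. |
| $\liminf c_n/\log n>N$ | The true model is used almost always, in every economy and under every permitted policy. The constant $N$ is sharp. |
| $c_n/\log n\to\infty$ | Every active policy learns the coefficients in every economy. No multiple of $\log n$ suffices. |
| $c_n=\sqrt{n\log n}$ | An active certainty equivalent policy has cumulative loss $O(\sqrt{n\log n})$. |

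There is related work on several parts of the argument. The observation that stabilization hides the effect of policy goes back to Kareken and Solow (1963). Söderström, Ljung, and Gustavsson (1976) show that switching between regulators restores identification. The closest mechanism is in den Boer and Zwart (2014) and Keskin and Zeevi (2014), who force prices apart whenever information falls below a target. Here such deviations arise from model selection. Other remedies bias the estimates toward favorable models (Campi and Kumar (1998)) or inject noise (Simchowitz and Foster (2020)). The latter paper also shows that $\sqrt n$ is the minimax regret rate for the linear regulator.

Greedy policies are known to succeed in special cases. Qiang and Bayati (2016) use irrelevant covariates when demand at one price is known, and Bastani, Bayati, and Khosravi (2021) use diverse contexts. Our first force resembles the self-identifiability condition of Slivkins, Xu, and Zuo (2025), although here it fails for the true model. Simple false models also recur in Levy, Razin, and Young (2022), through political competition. We know of no earlier result in which an information criterion supplies the excitation.

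Section 2 describes the validation dynamics, and Section 3 establishes their general properties. Section 4 uses examples to show that the conditions on $c_n$ are sharp, and revisits the Phillips curve. Section 5 treats the regulator with unknown lag orders. Section 6 concludes.

## 2. Control and Validation Dynamics

**2.1. General Description.** In period $t$ the agent observes a state $s_t\in\mathbb R^N$, sets instruments $u_t\in\mathbb R^m$, and then observes
$$y_t=As_t+Bu_t+w_t=\theta^*x_t+w_t\in\mathbb R^d. \tag{2.1}$$
Here $\theta^*=(A,B)$, $x_t=(s_t',u_t')'$ and $k=N+m$. Let $\mathcal F_t$ be the history through period $t$.

The agent reviews his model at dates $0,\ell,2\ell,\dots$, where $\ell$ is fixed. At review $b$ he chooses a matrix $K_b$, and he sets $u_t=K_bs_t$ during the *block* $b<t\le b+\ell$. Sums over $b$ run over reviews. Cho and Kasa's timing is $\ell=1$.

**Assumption 2.1.** *The shock $w_t$ is $N(0,I)$ and independent of $(\mathcal F_{t-1},s_t)$.*

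**Assumption 2.2.** *We have $\sup_t\mathsf E|s_t|^2<\infty$. There is $\lambda>0$ such that, for every review $b$ and every $\mathcal F_b$-measurable unit vector $v$,*
$$\mathsf P\big(|v's_{b+\ell}|\ge\lambda\mid\mathcal F_b\big)\ge\lambda .$$

The state may be a constant, or an i.i.d. vector with nonsingular second moments. It may also be endogenous. The regulator $s_{t+1}=y_t$ satisfies Assumption 2.2 with $\ell=2$, provided the permitted matrices $A+BK$ are uniform contractions in a common norm.

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a polynomial's coefficients, and $|\Delta|_V^2=\operatorname{tr}(\Delta V\Delta')$. We split coefficient matrices as $\Delta=(\Delta_A,\Delta_B)$. The constant $C$ may change from line to line. In almost sure statements, $O(\cdot)$ may hide a random constant.

**2.2. Model Class and Least Squares Learning.** A model is a set $S\subseteq\{1,\dots,N\}$. A matrix $\theta$ *belongs to* $S$ if the columns of $\theta_A$ outside $S$ vanish. Thus every model includes the instruments. The true model $S^*$ indexes the nonzero columns of $A$. Define
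$$L_n(\theta)=|\theta|^2+\sum_{t\le n}(1-\eta)^{n-t}|y_t-\theta x_t|^2,\qquad V_n=I+\sum_{t\le n}(1-\eta)^{n-t}x_tx_t'.$$
Let $\hat\theta_n(S)$ minimize $L_n$ within $S$, and let $L_n(S)$ be the minimum. The case $\eta=0$ is decreasing gain learning, and $\eta>0$ is constant gain learning. We take $\eta=0$ except in Theorem 3.7.

**2.3. Validation.** Fix a threshold $\rho\ge0$ and a nondecreasing complexity cost $c_n\ge0$. The score of $S$ is $L_n(S)+c_n\#S$. AIC corresponds to $c_n=2d$ and BIC to $c_n=d\log n$. At a review, the agent keeps his model if its score is within $\rho$ of the minimum, and otherwise adopts a minimizer. The current model $S_n$ therefore satisfies
$$L_n(S_n)+c_n\#S_n\le L_n(S)+c_n\#S+\rho\qquad\text{for all }S. \tag{2.2}$$
Its estimate is $\hat\theta_n=(\hat A_n,\hat B_n)$. A model is *dominant* if the fraction of reviews at which it is current tends to one.

**2.4. Policy.** Throughout, the matrices $K_b$ are $\mathcal F_b$-measurable and uniformly bounded, and their columns outside $S_b$ vanish.

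**Definition 2.3.** *Let $\alpha_n=\lambda_{\min}\big(\frac{\ell}{n}\sum_{b<n}K_bK_b'\big)$.*

1. *The policy* abandons an instrument *if $\alpha_n\to0$.*
2. *It is* active *if, for some $\kappa>0$, $K_bK_b'\succeq\kappa^2I$ whenever $S_b=S^*$.*
3. *It is* certainty equivalent *if $K_b=K(S_b,\hat\theta_b)$ for a fixed rule with $|K(S^*,\theta)-K^*|\le C|\theta-\theta^*|$, where $K^*=K(S^*,\theta^*)$.*

For the loss $|y|^2+r|u|^2$, the optimal rule is $-(rI+B'B)^{-1}B'A$. For a regulator, discounted or not, it is again a matrix times $A$. These rules ignore omitted variables automatically, and still do so when rescaled to respect a bound. We measure cumulative loss by $\sum_{b<n}|K_b-K^*|^2$.

Activity puts a floor on the size of the rule, but does not make the rule vary. Proposition 4.1 shows that it does not by itself produce learning.

## 3. Analysis

Let $\tilde\theta_n$ be the estimate in the largest model, and put $Z_n=|\tilde\theta_n-\theta^*|_{V_n}^2$. This is the amount by which that model fits better than the truth. The first lemma collects the algebraic consequences of validation.

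**Lemma 3.1.** *At every review $n$:*

*(a) $|\hat\theta_n-\theta^*|_{V_n}^2\le4Z_n+2Nc_n+2\rho$. If $c_n>Z_n+\rho$, then $\#S_n\le\#S^*$.*

*(b) $|\hat\theta_n(S^*)-\theta^*|_{V_n}^2\le Z_n$.*

*(c) If $c_n>\rho$, every $\Delta$ belonging to $S_n$ satisfies*
$$|\Delta_A|^2\le\frac{|\hat A_n|^2}{c_n-\rho}\,|\Delta|_{V_n}^2 .$$

*Proof.* We have $L_n(\theta)=L_n(\tilde\theta_n)+|\theta-\tilde\theta_n|_{V_n}^2$. Taking $S=S^*$ in (2.2) gives
$$0\le|\hat\theta_n-\tilde\theta_n|_{V_n}^2\le Z_n+c_n(\#S^*-\#S_n)+\rho,$$
which implies (a). Part (b) holds because $\hat\theta_n(S^*)$ is the $V_n$-orthogonal projection of $\tilde\theta_n$ on a subspace containing $\theta^*$.

For (c), invert the submatrix of $V_n$ for the regressors of $S_n$, and let $\sigma_j$ be the diagonal entry for $j\in S_n$. Dropping $j$ raises the minimized $L_n$ by $|\hat A_{n,j}|^2/\sigma_j$, where the subscript $j$ denotes a column. By (2.2), this is at least $c_n-\rho$. By the Cauchy–Schwarz inequality, $|\Delta_j|^2\le\sigma_j|\Delta|_{V_n}^2$. Summing over $j$ gives (c). □

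The next lemma says that a coefficient error which matters under the rule in force shows up in the data. We state it in a form that also serves Section 5.

**Lemma 3.2.** *Fix $h\ge2$, a review $n$, and deterministic weights $\omega_b\in[0,1]$, $b<n$, with $\sum\omega_b\le h$ and $\sum\omega_b\mathsf E|x_{b+\ell}|^2\le C_0h^2$. Let $\nu_b$ be $\mathcal F_b$-measurable seminorms such that, for every $\Delta$,*
$$\nu_b(\Delta)\le C_0|\Delta|,\qquad \mathsf P\big(|\Delta x_{b+\ell}|\ge\nu_b(\Delta)/C_0\mid\mathcal F_b\big)\ge1/C_0 .$$
*Then with probability at least $1-Ch^{-3}$, all $\Delta$ with $|\Delta|\le h$ satisfy*
$$\sum_{b<n}\omega_b\min\{\nu_b(\Delta)^2,1\}\le C\Big(\sum_{b<n}\omega_b|\Delta x_{b+\ell}|^2+\log h\Big).$$
*The constant depends only on $C_0$ and the dimensions.*

*Proof.* Fix $\Delta$. Let $q_b\in[0,1]$ be the summand on the left, and let $E_b$ be the event in the hypothesis. Since $1-e^{-q}\ge q/2$ on $[0,1]$,
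$$\mathsf E\big[e^{-q_b1_{E_b}}\mid\mathcal F_b\big]\le e^{-q_b/(2C_0)}.$$
Hence $\exp\sum_b\big(q_b/(2C_0)-q_b1_{E_b}\big)$ has mean at most one. Also $q_b1_{E_b}\le C_0^2\omega_b|\Delta x_{b+\ell}|^2$. For any prescribed $a$, Markov's inequality now gives the claim for this $\Delta$ outside an event of probability $h^{-a}$, with $C$ depending on $a$.

Take a union bound over an $h^{-3}$-net of the ball, which has at most $h^C$ points. With probability at least $1-C_0h^{-3}$ we have $\sum\omega_b|x_{b+\ell}|^2\le h^5$. On that event, moving $\Delta$ by $h^{-3}$ changes the square root of either sum by at most $C$. This extends the inequality from the net to the ball. □

By Assumption 2.2, the lemma applies to $\nu_b(\Delta)=|\Delta_A+\Delta_BK_b|$. Take $\omega_b=1$ and $h=n$, and use the Borel–Cantelli lemma. Almost surely, at all large reviews and for all $|\Delta|\le n$,
$$\sum_{b<n}\min\{\nu_b(\Delta)^2,1\}\le C\big(|\Delta|_{V_n}^2+\log n\big). \tag{3.1}$$

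We also need to know how much spurious fit feedback can create. The order $\log n$ is due to Lai and Wei (1982), and Lattimore (2023) shows that a factor proportional to the dimension is unavoidable. The next lemma gives a constant which Proposition 4.2 shows to be exact when $d=m=1$.

**Lemma 3.3.** *Under Assumption 2.1, if $\operatorname{tr}V_n\le n^{1+o(1)}$ almost surely, then $\limsup Z_n/\log n\le d(k-1)$ almost surely.*

*Proof.* Fix an outcome $i$, and put $M_n=\sum_{t\le n}w_{t,i}x_t$ and $G_n=V_n-I$. Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, for each $r>0$, with probability at least $1-\pi$,
$$M_n'(rI+G_n)^{-1}M_n\le\log\det(I+G_n/r)+2\log(1/\pi)\quad\text{for all }n.$$
By a union bound, this holds almost surely for all $r=2^j$, $j\in\mathbb Z$, with last term $4\log(1+|j|)+O(1)$.

Fix $\varepsilon>0$, and choose $j$ with $\varepsilon/2<2^j/\lambda_{\min}(V_n)\le\varepsilon$. Then $|j|=O(\log n)$ and $2^jI+G_n\preceq(1+\varepsilon)V_n$. The smallest eigenvalue contributes at most $\log(1+2/\varepsilon)$ to the log determinant, and each other eigenvalue at most $(1+o(1))\log n$. Therefore
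$$M_n'V_n^{-1}M_n\le(1+\varepsilon)(k-1+o(1))\log n .$$
Finally, $\tilde\theta_n-\theta^*=(\sum_tw_tx_t'-\theta^*)V_n^{-1}$ and $V_n\succeq I$. Sum over $i$ and let $\varepsilon\to0$. □

The trace condition follows from Assumption 2.2, by Markov's inequality along powers of two. We can now state the two forces described in the introduction.

**Lemma 3.4.** *Suppose Assumptions 2.1 and 2.2 hold, $c_n\to\infty$ and $c_n=o(n)$. Almost surely:*

*(a) Models not containing $S^*$ are current at $O(c_n+\log n)$ of the reviews up to $n$.*

*(b) At all large reviews, every $\Delta$ belonging to $S_n$ satisfies*
$$\Big(\alpha_n-\frac{C\log n}{n}\Big)|\Delta|^2\le\frac{C(1+|\hat A_n|^2)}{c_n}\,|\Delta|_{V_n}^2 .$$

*Proof.* (a) Let $S$ omit some $j\in S^*$. We may suppose that $S$ is current infinitely often. Let $n'\le n$ be the last review at which it is current, and put $\Delta=\hat\theta_{n'}-\theta^*$. By Lemmas 3.1(a) and 3.3,
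$$|\Delta|^2\le|\Delta|_{V_{n'}}^2=O(c_{n'}+\log n').$$
Whenever $S_b=S$, column $j$ of $K_b$ vanishes, so column $j$ of $\Delta_A+\Delta_BK_b$ is $-A_j$. Each such $b<n'$ thus contributes at least $\min\{|A_j|^2,1\}$ to the left side of (3.1). Summing over the finitely many models gives (a).

(b) Normalize $|\Delta|=1$, so that $\nu_b(\Delta)$ is bounded. By (3.1),
$$\alpha_n|\Delta_B|^2\le\frac\ell n\sum_{b<n}|\Delta_BK_b|^2\le2|\Delta_A|^2+\frac Cn\big(|\Delta|_{V_n}^2+\log n\big).$$
Add $\alpha_n|\Delta_A|^2$ to both sides, and apply Lemma 3.1(c). Since $\alpha_n$ is bounded and $c_n\le n$ eventually, (b) follows. □

**Theorem 3.5.** *Suppose Assumptions 2.1 and 2.2 hold and $c_n=o(n)$. Almost surely:*

*(i) If $\liminf c_n/\log n>d(k-1)$, the true model is dominant. It is current at all but $O(c_n)$ of the reviews up to $n$.*

*(ii) If $c_n/\log n\to\infty$, then along these reviews $|\hat A_n-A|^2=O(\log n/c_n)$. If also $\liminf\alpha_n>0$, which holds for every active policy, then $|\hat\theta_n-\theta^*|^2=O(\log n/c_n)$.*

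*(iii) Let $c_n/\log n\to\infty$, and let the policy be certainty equivalent with $K^*$ of rank $m$. Then either it abandons an instrument, or*
$$\sum_{b<n}|K_b-K^*|^2=O\Big(c_n+\sum_{t\le n}\frac{\log t}{1+c_t}\Big).$$
*For an active policy the second alternative holds.*

*Proof.* (i) By Lemma 3.3, eventually $c_n>Z_n+\rho$. Lemma 3.1(a) then excludes the models that strictly contain $S^*$, and Lemma 3.4(a) bounds the use of the others.

(ii) When $S_n=S^*$, Lemma 3.1(b) and (c) give
$$|\hat A_n-A|^2\le|\hat A_n|^2\,\frac{Z_n}{c_n-\rho}.$$
The last factor is $O(\log n/c_n)$ and tends to zero. Hence $\hat A_n$ is bounded, and the first claim follows. The second follows from Lemma 3.4(b) with $\Delta=\hat\theta_n-\theta^*$. An active policy has $\liminf\alpha_n\ge\kappa^2$ by (i).

(iii) By (i) and (ii), it suffices to show that $\limsup\alpha_n>0$ implies $\liminf\alpha_n>0$. Put $a_0=\lambda_{\min}(K^*K^{*\prime})/4$. Every date $n$ is within $o(n)$ of a review at which $S^*$ is current. So for some $a\in(0,a_0]$ there are arbitrarily large such reviews with $\alpha_n\ge a$.

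Take one of them. Since $V_t$ increases with $t$, Lemmas 3.4(b) and 3.1(b) give, uniformly over reviews $t\in[n,3n]$,
$$|\hat\theta_t(S^*)-\theta^*|^2=O\Big(\frac{\log n}{a\,c_n}\Big)=o(1).$$
Thus $K_bK_b'\succeq3a_0I$ at all but $o(n)$ reviews in $[n,3n]$. It follows that there is a review $n'\in[2n,3n]$ with $S_{n'}=S^*$ and $\alpha_{n'}\ge a_0\ge a$. Iterating gives $\alpha_t\ge a/3$ at all later reviews. □

With $c_n=\sqrt{n\log n}$, the bound in (iii) is $O(\sqrt{n\log n})$. Its first term is the cost of the false episodes, and its second is the cost of estimation error.

The usual criteria grow too slowly for Theorem 3.5. They nevertheless work outside a null set of economies. The proof uses the Bayesian interpretation of least squares, as in Sternby (1977).

**Theorem 3.6.** *Suppose the policy and the conditional law of the state are fixed functions of the observed history. Let Assumption 2.1 hold, and let Assumption 2.2 hold for each $\theta^*$ in a Borel set $\Theta$. If $c_n\to\infty$ and $c_n=o(n)$, then for Lebesgue almost every $\theta^*\in\Theta$, almost surely, the true model is dominant and its estimate of $A$ is consistent. Its estimate of $B$ is also consistent, unless the policy abandons an instrument.*

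*Proof.* Draw the entries of $\theta^*$ independently from $N(0,1)$. Then $S^*$ is almost surely the largest model. Given the observed history, the rows of $\theta^*-\tilde\theta_n$ are independent $N(0,V_n^{-1})$. The martingale $\tilde\theta_n$ converges to some $\tilde\theta_\infty$, and $V_n^{-1}$ decreases to some $\Sigma$. Given the infinite observed history, the rows of $\theta^*-\tilde\theta_\infty$ are therefore $N(0,\Sigma)$.

On the event $\theta^*\in\Theta$, Lemma 3.4(a) shows that the largest model is dominant. Whenever it is current, the proof of Lemma 3.1(c) gives $(V_n^{-1})_{jj}\le|\tilde\theta_n|^2/(c_n-\rho)$ for $j\le N$. Hence $\Sigma_{jj}=0$ for these $j$, and $A$ is learned.

If $\limsup\alpha_n>0$, the same is true along the reviews at which the largest model is current. Lemma 3.4(b) then gives $\lambda_{\min}(V_n)\to\infty$, so $\Sigma=0$. Fubini's theorem converts these statements under the prior into statements for almost every $\theta^*$. □

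Finally, we allow a constant gain and a class in which every model is misspecified. Let $\ell=1$, and replace Assumption 2.1 by
$$\mathsf E[w_ts_t'\mid\mathcal F_{t-1}]=0,\qquad \mathsf E\big[e^{\lambda(|s_t|^2+|w_t|^2)}\mid\mathcal F_{t-1}\big]\le2. \tag{3.2}$$
For example, let $y_t=f(s_t)+Bu_t+\text{noise}$, with bounded i.i.d. states, a bounded nonlinear $f$, and independent Gaussian noise. Then (3.2) holds when $As$ is the best linear predictor of $f(s)$. For the loss $|y|^2+r|u|^2$, the rule computed from $(A,B)$ is the best linear rule in the true economy.

**Theorem 3.7.** *Let $\ell=1$. Suppose Assumption 2.2 and (3.2) hold, and the policy is active and certainty equivalent, with all constants independent of $\eta$ and $c$. There is $C$ such that, if $0<\eta\le1/2$ and $c_n\equiv c$ satisfies $C\log^2(1/\eta)\le c\le1/(C\eta)$, then*
$$\limsup_n\frac1n\sum_{b<n}\mathsf P(S_b\ne S^*)\le Cc\eta,$$
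$$\limsup_n\frac1n\sum_{b<n}\mathsf E|K_b-K^*|^2\le C\Big(c\eta+\frac{\log^2(1/\eta)}{c}\Big).$$

*Proof.* Put $h=\lceil1/\eta\rceil$. At date $n$, Lemma 3.2 with $\omega_b=(1-\eta)^{n-b-1}$ gives the weighted version of (3.1), with $\log h$ in place of $\log n$.

We first bound $Z_n$. Fix an outcome $i$, and let $M=\sum_b\omega_bw_{b+1,i}x_{b+1}$. For $v=(v_s,v_u)\in\mathbb R^k$ put $\phi_b(v)=|v_s+K_b'v_u|$. By (3.2), $w_{b+1,i}v'x_{b+1}$ is a conditionally sub-exponential martingale difference. There is therefore $r_0>0$ such that, for $|v|\le r_0$,
$$\mathsf E\exp\Big(v'M-C\sum_b\omega_b\phi_b(v)^2\Big)\le1 .$$
Apply Markov's inequality on an $h^{-4}$-net, and note that $\mathsf P(|M|>h^4)\le Ch^{-3}$. With probability at least $1-Ch^{-3}$, all $|v|\le r_0$ satisfy
$$v'M\le C\sum_b\omega_b\phi_b(v)^2+C\log h\le C(v'V_nv+\log h).$$
Choose $v$ proportional to $V_n^{-1}M$ with $v'V_nv=r_0^2$. This gives $M'V_n^{-1}M\le C\log^2h$, and hence $Z_n\le C\log^2h$.

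Now take any window of $2h$ consecutive dates. With probability at least $1-Ch^{-2}$, these bounds hold throughout it. The weights within the window are bounded below by a positive constant. The proofs of Lemma 3.4(a) and Theorem 3.5(i) therefore show that $S_b\ne S^*$ at no more than $Cc$ of its dates.

If the constant in the hypothesis is large, $S^*$ is then current at half or more of the first $h$ dates. By activity, $h^{-1}\sum_b\omega_bK_bK_b'\succeq I/C$ at each of the last $h$ dates. The proofs of Lemma 3.4(b) and Theorem 3.5(ii) give $|\hat\theta_n-\theta^*|^2\le C(\log^2h)/c$ at those dates whenever $S_n=S^*$. The rules are bounded, so averaging over windows completes the proof. □

Thus $S^*$ becomes dominant as $c\eta\to0$, and its policy becomes optimal when $c$ also outgrows $\log^2(1/\eta)$. This case lies outside the large deviations analysis of Cho and Kasa (2006), which assumes that each model has a globally stable self-confirming equilibrium.

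## 4. Examples

The first example isolates the role of the penalty. The second shows how feedback can defeat BIC in exceptional economies. The third needs no floor on the rule. In all three, $d=m=\ell=1$.

**4.1. Model Validation With AIC.** Let $s_t\equiv1$, and let the loss be $y^2+ru^2$ with $r>0$. The model without an intercept recommends $u=0$. The model with intercept $a$ and slope $\beta$ recommends $g(a,\beta)=-a\beta/(r+\beta^2)$, whose absolute value we clip to an interval $[\kappa,\bar K]$ with $\kappa>0$. Let $\Theta=\{\kappa<|g|<\bar K\}$.

**Proposition 4.1.** *For almost every $\theta^*\in\Theta$, almost surely:*

*(i) If $c_n$ is bounded, $K_n$ converges to a limit other than $K^*$.*

*(ii) If $c_n\to\infty$ and $c_n=o(n)$, then $K_n\to K^*$ along a set of dates of density one. The false model nevertheless returns infinitely often.*

*Proof.* We use Theorem 5 of Kaji, Kandori, and Yamamoto (2026a). Suppose the action is always a fixed bounded Borel function $g$ of the posterior mean. Call a parameter regular if $g$ is smooth near it and $g_\beta\ne gg_a$ there. Their theorem implies that, under any nondegenerate Gaussian prior, there is zero probability that $\theta^*$ is regular and the posterior variance of the slope vanishes. Here $g_\beta-gg_a=-ar/(r+\beta^2)^2$, so all of $\Theta$ is regular.

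Work under the prior in the proof of Theorem 3.6, on the event $\theta^*\in\Theta$. Applying the cited theorem from each fixed date, with the current posterior as prior, gives a first fact: almost surely, if the false model is used finitely often, then $\Sigma\ne0$.

The second fact is that if $\Sigma\ne0$, policy almost surely converges to a wrong limit. A nonzero $v$ in the range of $\Sigma$ has $v'V_nv$ bounded, so $\sum_t(v_1+v_2u_t)^2<\infty$. Hence $u_t$ converges to some $u_\infty$. The limiting posterior is a nondegenerate Gaussian on a line with direction $(-u_\infty,1)$. On this line the points of $\Theta$ with $g=u_\infty$ are isolated, since the derivative there is $g_\beta-gg_a\ne0$. They have posterior probability zero.

Suppose $c_n$ is bounded. If $\Sigma=0$, the gain in fit from the intercept diverges, and the false model is eventually discarded. This contradicts the first fact, so the second gives (i). In (ii), convergence follows from Theorem 3.6. The two facts then show that the false model must recur. □

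**4.2. Model Validation With Spurious Evidence.** Let $s_t$ be i.i.d. and uniform on the $N$ coordinate vectors, and start with the largest model. We use $N$ copies of a design from Lai and Robbins (1981). The policy is tailored to the economy and is not certainty equivalent.

**Proposition 4.2.** *Let $c_n=O(\log n)$. After finitely many initial $c_n$ are set to zero:*

*(i) There are an economy and an active policy for which, with positive probability, the true model is kept forever and $\hat B_n\to B-1$.*

*(ii) If $\limsup c_n/\log n<N$, there are an economy and a policy for which, with positive probability, an irrelevant variable is kept forever.*

*Proof.* First suppose the largest model is always current. Fix a state $j$, and index its shocks and actions by the visits to that state. Set $u_{i+1}=2+\sum_{r\le i}w_r/r$. With positive probability, the actions in all states remain in $[1,3]$, and we work on this event. Let $u^j_\infty$ be the limit in state $j$.

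With bars denoting averages over the first $i$ visits, $u_{i+1}-\bar u_i=\bar w_i$. The recursive formulas for centered sums give
$$\sum_{r\le i}(u_r-\bar u_i)^2=\sum_{r<i}\frac r{r+1}\bar w_r^2,\qquad \sum_{r\le i}(u_r-\bar u_i)w_r=\sum_{r<i}\frac r{r+1}\bar w_r(w_{r+1}-\bar w_r).$$
Almost surely $\sum_{r<i}\bar w_r^2\sim\log i$ (Lai and Robbins (1979)). By the martingale strong law, the two sums are asymptotic to $\log i$ and $-\log i$.

Now pool the states. With slope $B+\gamma$ and free intercepts, the sum of squared residuals is its minimum plus $H_n(\gamma-\gamma_n)^2$, where $H_n\sim N\log n$ and $\gamma_n\to-1$. The term $|\theta|^2$ in $L_n$ adds $O(1)$ to the minimum and does not change the limit of the estimate. Thus $\hat B_n\to B-1$.

Omitting variable $j$ adds $n_j(A_j+\bar w^j-\gamma\bar u^j)^2$, where $n_j\sim n/N$ counts the visits to $j$. Minimizing over $\gamma$ shows that any model omitting $j$ fits worse than the largest by at least
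$$\big(N(1+A_j/u_\infty^j)^2-o(1)\big)\log n .$$
For (i), take all $A_j$ positive and so large that this exceeds $Nc_n$. For (ii), do the same for $j<N$, and take $A_N=0$. Dropping variable $N$ alone then loses $(N-o(1))\log n$, which eventually exceeds $c_n$.

In both cases there is $n_0$ such that, with positive probability, the largest model has the best score at all $n\ge n_0$. Set $c_n=0$ for $n<n_0$. To define a permitted policy on all histories, clip its entries to $[1,3]$ and set the omitted entries to zero. On our event this changes nothing. □

With exogenous data BIC is consistent for any fixed number of candidates. Under feedback, the cost per variable needed for a guarantee across all policies grows with the number of candidates.

**4.3. Sargent (1999).** Consider the natural rate economy with no error in the control of inflation. The public knows the rule, so unemployment is $y_t=A+w_t$, with $A>0$, whatever the inflation rate $u_t$. The government uses the two models of Section 4.1, with $r=1$ and a cap on inflation but no floor.

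Every inflation rate $\bar u$ within the cap is self-confirming, supported by the perceived slope $-\bar u/A$ and intercept $A+\bar u^2/A$. Validation selects the Ramsey outcome from this continuum.

**Proposition 4.3.** *If $c_n/\log n\to\infty$ and $c_n=o(n)$, then $n^{-1}\sum_{t\le n}u_t^2\to0$ almost surely.*

*Proof.* Put $U_n=\sum_{t\le n}u_t^2$. When the true model is current, Lemma 3.1(b) and Theorem 3.5(ii) give
$$\hat B_n^2U_n\le2n(\hat A_n-A)^2+2Z_n=o(n),$$
while $|u_{n+1}|\le|\hat A_n\hat B_n|$. Otherwise $u_{n+1}=0$. Hence $U_{n+1}^2-U_n^2=2u_{n+1}^2U_n+u_{n+1}^4=o(n)$, and $U_n=o(n)$. □

## 5. Model Validation With Unknown Lag Orders

We now take up the regulator problem in Section 4.2 of Cho and Kasa (2006). The economy is scalar,
$$y_t=\sum_{i=1}^{p^*}a_iy_{t-i}+\sum_{i=0}^{q^*}\beta_iu_{t-i}+w_t, \tag{5.1}$$
with fixed initial values and shocks satisfying Assumption 2.1. The minimal orders are unknown, but satisfy $1\le p^*\le P$ and $0\le q^*\le Q$ for known $P$ and $Q$. The state consists of $P$ lags of $y$ and $Q$ lags of $u$. A model is a pair $(p,q)$ with $0\le p\le P$ and $0\le q\le Q$. Take $\ell=P+Q+1$.

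There is a new difficulty. A lagged instrument has no shock of its own, so omitted lags of $y$ and $u$ can cancel, and a false model need not refute itself. We overcome this with a *graded* cost, under which the variation needed to justify one lag is more than enough to reveal the later ones. In (2.2), replace $c_n\#S$ by
$$c_n(p,q)=\sqrt n\,\big(\delta+\dots+\delta^p+q\,\delta^{P+1}\big),\qquad\delta=(\log n)^{-5}. \tag{5.2}$$

Write a rule $K$ as $R(z)u_t=T(z)y_t$, where $z$ is the lag operator, $R(0)=1$ and $T(0)=0$. Let $\mathcal K_0=\{0\}$. For $p\ge1$,  let $\mathcal K_p$ be a compact set of rules for which $\deg T=p$ and $R,T$ have no common zero. Put $\mathcal K=\bigcup_p\mathcal K_p$.

**Assumption 5.1.** *Model $(p,q)$ prescribes a certainty equivalent rule in $\mathcal K_p$ that uses only that model's lags. The rule $K^*$ stabilizes (5.1). The agent knows some stabilizing rule $K^0\in\mathcal K$.*

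The first requirement is the analogue of activity. It can be met by replacing each estimated optimal rule with the nearest permitted one. This makes no change near $\theta^*$ if the true optimal rule has $\deg T=p^*$, has no common zero, and lies in the relative interior of $\mathcal K_{p^*}$. For a stable economy we can take $K^0=0$.

We add a safeguard of the kind used by Wang and Janson (2021). If $|s_{b+1}|>\log(b+3)$ at a review $b$, the agent applies $K^0$ until a review $b'$ at which $|s_{b'+1}|\le(\log(b'+3))^{2/3}$. Validation continues meanwhile. Every other block is *driven* by the current model.

**Lemma 5.2.** *Let $\mu_n=\lambda_{\min}(V_n)$, and let $D_n=\sum_{b<n}|K_b-\bar K_n|^2$, where $\bar K_n$ is the average rule. Almost surely, $|s_n|=O(\log n)$, safeguard episodes beginning by date $n$ last $O(\log\log n)$ periods, and $Z_n=O(\log n)$. Moreover,*
$$D_n=O(\mu_n\log n). \tag{5.3}$$

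*Proof.* Let $W_n=\max_{t\le n}|w_t|=O(\sqrt{\log n})$. A driven block starts below the upper threshold, and $K^0$ is stabilizing. Hence $|s_n|\le C(1+\log n+W_n)$. During an episode the contribution of its starting state decays geometrically, which gives the bound on its length. Lemma 3.3 bounds $Z_n$.

For a coefficient vector $\Delta$, write $\Delta x_t=\Delta_y(z)y_t+\Delta_u(z)u_t$. Define
$$\nu_b(\Delta)=|\Delta_yR_b+\Delta_uT_b| .$$
Given $\mathcal F_b$, the variable $\Delta x_{b+\ell}$ is Gaussian. Its loadings on the block's shocks are the first $\ell$ coefficients of the power series $(\Delta_yR_b+\Delta_uT_b)/\chi_b$, where
$$\chi_b=\Big(1-\sum a_iz^i\Big)R_b-\Big(\sum\beta_iz^i\Big)T_b,\qquad\chi_b(0)=1 .$$
The numerator has degree less than $\ell$, and the coefficients of $\chi_b$ are bounded. Multiplying back by $\chi_b$ shows that the conditional standard deviation is at least $\nu_b(\Delta)/C$. Lemma 3.2 applies, and (3.1) holds with these seminorms.

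Next we claim that
$$|RT^\circ-R^\circ T|\ge|K-K^\circ|/C\qquad\text{for }K,K^\circ\in\mathcal K. \tag{5.4}$$
Otherwise, take a convergent sequence of distinct pairs along which the ratio of the two norms vanishes. Coprimeness and $R(0)=1$ force the two limits to coincide. The sets $\mathcal K_p$ are disjoint and compact, so both rules eventually lie in the same $\mathcal K_p$, with $p\ge1$. Along a subsequence, their normalized difference tends to a nonzero $(\dot R,\dot T)$ with
$$R\dot T=T\dot R,\qquad\dot R(0)=0,\qquad\deg\dot T\le p=\deg T.$$
By coprimeness, $(\dot R,\dot T)$ is a constant multiple of $(R,T)$. Evaluating at $z=0$ shows that the constant is zero, a contradiction.

For two rules, put $f=\Delta_yR+\Delta_uT$ and $f^\circ=\Delta_yR^\circ+\Delta_uT^\circ$. Then
$$\Delta_y(RT^\circ-R^\circ T)=fT^\circ-f^\circ T,\qquad\Delta_u(RT^\circ-R^\circ T)=f^\circ R-fR^\circ .$$
For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. With (5.4), this gives $|K_b-K_{b'}|\le C(\nu_b(\Delta)+\nu_{b'}(\Delta))$ whenever $|\Delta|=1$. Squaring and averaging over pairs gives $D_n\le C\sum_b\nu_b(\Delta)^2$. Now apply (3.1) to an eigenvector for $\mu_n$, and use $\mu_n\ge1$. □

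**Theorem 5.3.** *Consider (5.1) under Assumption 5.1, with the cost (5.2) and the safeguard. There is $C$ such that, almost surely:*

*(i) The true orders drive policy in all but $O(n/\log n)$ of the first $n$ periods.*

*(ii) Whenever they are current, $|\hat\theta_n-\theta^*|^2=O(n^{-1/2}\log^Cn)$.*

*(iii) $\sum_{b<n}|K_b-K^*|^2=O(\sqrt n\log^Cn)$.*

*If $K^*$ is the Riccati rule for the average cost $y^2+ru^2$, with value $J^*$, then*
$$\sum_{t\le n}(y_t^2+ru_t^2)=nJ^*+O(\sqrt n\log^Cn).$$

*Proof.* Let $(p,q)$ be current at a large review $n$, and put $\Delta=\hat\theta_n-\theta^*$. Enlarging this model to contain the truth costs at most $C\sqrt n\,\delta^{p+1}$. The argument of Lemma 3.1(a) therefore gives
$$|\Delta|_{V_n}^2=O(\sqrt n\,\delta^{p+1}). \tag{5.5}$$
The model cannot strictly contain the true one, since eventually $\sqrt n\,\delta^{P+1}>Z_n+\rho$.

*Step 1: a current model that has driven at least $n/\log n$ blocks is true.* If $p=0$, each of its blocks has $\nu_b(\Delta)=|\Delta_y|\ge|a_{p^*}|$. Then (3.1) contradicts (5.5).

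Let $p\ge1$. One of the model's blocks $b$ has $|K_b-\bar K_n|^2\le D_n\log n/n$, so that
$$\sum_{b'<n}|K_{b'}-K_b|^2\le D_n(1+\log n).$$
The row vector $v=(K_b,-1)$ belongs to the current model, and $vx_t=(K_b-K_{b'})s_t$ during block $b'$. By Lemma 5.2,
$$|v|_{V_n}^2=O(1+D_n\log^3n)=O(\mu_n\log^4n).$$
The entry of $v$ for $y_{t-p}$ is bounded away from zero. Subtracting a suitable multiple of $v$ from $\hat\theta_n$ thus gives a parameter in model $(p-1,q)$. By the first order conditions for $\hat\theta_n$, this raises $L_n$ by at most $C\hat a_p^2|v|_{V_n}^2$. Since the current model satisfies (2.2),
$$\sqrt n\,\delta^p=O\big(\hat a_p^2\,\mu_n\log^4n\big). \tag{5.6}$$
Combining (5.5) and (5.6),
$$|\Delta|^2=O\big(\delta\,\hat a_p^2\log^4n\big)=O\Big(\frac{1+|\Delta|^2}{\log n}\Big).$$
Hence $\Delta\to0$ along such reviews. The model therefore contains the true one, and so equals it. Also $\hat a_p$ is bounded, so (5.6) gives $\mu_n\ge\sqrt n\,\delta^{P+1}$.

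*Step 2: information.* Apply Step 1 at the last review at which a false model is current. It shows that false models drive $O(n/\log n)$ blocks by date $n$. By Lemma 5.2, the number of driven blocks in $[n/2,n]$ is at least of order $n/\log\log n$. The true model therefore drives at least $n/\log n$ of them, for all large $n$.

Step 1 and the monotonicity of $\mu_n$ now give $\mu_n\ge\sqrt n/\log^Cn$ for all large $n$. With Lemma 3.1(b), this proves (ii). Blocks driven by the true model thus contribute $O(\sqrt n\log^Cn)$ to the sum in (iii).

*Step 3: false models.* We may suppose that false models are current infinitely often. Let $n'\le n$ be the last review at which one is current. It omits a nonzero coefficient, so $|\Delta|$ is bounded below. By (5.5) and (5.3), $D_{n'}=O(\sqrt n\log n)$.

By Step 2, some block $b<n'$ with $b\ge n'/2$ is driven by the true model and has $|K_b-\bar K_{n'}|^2=O(D_{n'}\log n'/n')$. Applying (ii) to that block gives
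$$\sum_{b'<n'}|K_{b'}-K^*|^2\le D_{n'}+n'|\bar K_{n'}-K^*|^2=O(\sqrt n\log^Cn).$$
So the bound in (iii) holds for the sum over all driven blocks.

*Step 4: the safeguard.* Choose $\varepsilon>0$ so that all rules within $\varepsilon$ of $K^*$ give uniform contractions in a common norm. If only these rules are used after a release, then $|s_t|=O((\log t)^{2/3})$, and at late dates the safeguard is not triggered. Each late episode thus requires a driven block with $|K_b-K^*|>\varepsilon$ since the previous release.

By Step 3 there are $O(\sqrt n\log^Cn)$ such blocks, and each episode lasts $O(\log\log n)$ periods. This proves (iii) and, with Step 2, (i).

For the last claim, let $\Psi$ be the quadratic relative value function. The Bellman equation gives, for a constant $H>0$,
$$\mathsf E[y_t^2+ru_t^2+\Psi(s_{t+1})\mid\mathcal F_{t-1}]=J^*+\Psi(s_t)+H(u_t-K^*s_t)^2 .$$
Sum over $t$. The last terms are controlled by (iii) and $|s_t|=O(\log t)$, and the $\Psi$ terms telescope. The remaining martingale has increments with second moments $O(\log^2t)$, so it is $O(\sqrt n\log^Cn)$ almost surely. □

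## 6. Concluding Remarks

When data are exogenous, a complexity penalty guards against overfitting. In the control problems studied here it also determines how much information is produced. A successful rule erodes the evidence for the variables it responds to, parsimony then removes one of them, and the resulting mistake restores the evidence.

The results have limits. Instruments must remain in every model, and their effects must be linear and correctly specified. Proposition 4.3 therefore does not cover Sargent's economy with control errors. Without a floor on the rule, we cannot exclude the agent giving up an instrument.

We also obtain dominance of the true model, which is weaker than its eventual permanent selection. Proposition 4.1 shows that the stronger conclusion can fail for this process. Finally, Theorem 5.3 retains known bounds on the lags and uses a graded cost. We do not know whether a cost linear in the number of lags suffices when lagged instruments matter.
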